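\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{pstatement}{Problem Statement}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\calC}{\mathcal C}
\newcommand{\calE}{\mathcal E}
\newcommand{\YY}{\mathfrak Y}
\newcommand{\GG}{\mathfrak G}
\newcommand{\eps}{\varepsilon}
\newcommand{\umax}{u_{\max}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Maj}{Maj}
\allowdisplaybreaks

\title{The Order of Innovation Feedback Needed for Near-Optimal Bounded Control of Lyapunov Stable Systems over Erasure Channels}
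\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic predictive controllers with hard input bounds commonly optimize over sums of saturated functions of single innovations. We determine what this restriction costs and how far it must be relaxed. A policy has order $k$ if each command is a sum of arbitrary bounded terms, each involving the innovations and dropouts of at most $k$ time instants. We consider a stabilizable, Lyapunov stable linear Gaussian plant with an eigenvalue on the unit circle, a steady-state Kalman filter at the sensor, and a positive definite state weight. Both channels are Bernoulli, control packets are acknowledged, and sensor packets repeat past innovations. Over a horizon $N$, every fixed order loses a factor $\Theta(N)$ against the best causal policy. The least order that attains a prescribed cost ratio $1+\delta$ is $\Theta((\log N)^{1/2})$ if the input bound is enforced by adding the bounds of the terms, as in existing quadratic programs. It is $\Theta((\log N)^{1/4})$ if the bound is enforced on their sum. These rates hold for every positive input bound and all non-zero transmission probabilities, with constants depending on the problem data and on $\delta$. The upper bounds are existence results.
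\end{abstract}

\section{Introduction}
A stochastic predictive controller repeatedly solves a constrained stochastic optimal control problem (CSOCP) over a restricted class of policies. Affine disturbance feedback \cite{BGGN,GKM} makes this problem convex. When the noise is unbounded and the inputs are bounded, each disturbance or innovation is first passed through a saturation \cite{CHL,HCCRL}, and past dropouts may be fed back as well \cite{MCQ18}. Mishra, Chatterjee and Quevedo \cite{MCQ} extended this approach to Lyapunov stable plants with a smart sensor and two erasure channels. Their commands are affine in the saturated received innovations. The input bound becomes an $\ell^1$ constraint on the gains, and the CSOCP becomes a quadratic program. They point out that the solution is suboptimal, compare several gain structures numerically, and propose dropout feedback as an extension.

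How much can be gained by enlarging such a class? General nonlinear features \cite{SB} and hierarchies of polynomial policies \cite{BIP,BK} have been proposed for this purpose. The loss on a given instance can be estimated by convex programming \cite{WB,HGK}. Analytical rates are known in other settings, such as affine policies in two-stage robust optimization \cite{BG} and finite-memory disturbance feedback for the unconstrained regulator \cite{ZZLL}. For the CSOCP with hard input bounds and Gaussian noise, we know of no earlier result that determines how rich the class has to be, even with perfect channels.

The classes in \cite{CHL,HCCRL,MCQ18,MCQ} share one feature: each feedback term involves a single time instant. We let each term be an \emph{arbitrary} bounded function of the data of $k$ instants, and call $k$ the order. Lower bounds for this class apply to every choice of saturations, basis functions and gains. For the plants and channels of \cite{MCQ}, with an eigenvalue on the unit circle, a steady-state filter and a positive definite state weight, we prove the following.
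\begin{itemize}[leftmargin=*]
\item Under every policy of fixed order, the state variance grows linearly along the horizon $N$. The best cost in the class of \cite{MCQ} is therefore $\Theta(N)$ times the optimal cost, and adding dropout feedback of fixed order does not change this.
\item Suppose that sensor packets repeat past innovations. Under the $\ell^1$ form of the input constraint, order $\Theta((\log N)^{1/2})$ is necessary and sufficient for a cost within any fixed factor $1+\delta$ of the optimum.
\item In the same setting, if only the sum of the terms must obey the input bound, the necessary and sufficient order is $\Theta((\log N)^{1/4})$. The two forms of the constraint are equivalent for the class of \cite{MCQ}. At higher orders their optimal costs can differ by a factor $N^{1-o(1)}$.
\item Neither rate is attained by feedback from the last $k$ instants, which requires $k=\Omega(\log N)$. If the sensor channel is lossy and lost innovations are never used, no order suffices.
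\end{itemize}
These statements concern the CSOCP over one horizon. Remark~\ref{r:rh} gives their consequence for receding horizon operation.

Several ingredients come from elsewhere. The lower bound combines Hoeffding's projection \cite{H} with the polynomial method of Nisan and Szegedy \cite{NS}. The quadratic gap between our two rates has the same origin as the one in quantum search \cite{BBCMW}. The construction uses the Fej\'er kernel, amplification by majority, Kaczmarz-type projections, and corrections that telescope across scales as in multilevel Monte Carlo \cite{G}. The rotating frame and the saturated controller of Lemma~\ref{l:linear} follow \cite{RCMHL,CRHL}.

Sections~\ref{s:problem} and~\ref{s:setup} describe the problem and the policy classes. Section~\ref{s:lower} contains the lower bounds and Section~\ref{s:upper} the matching upper bounds. A scalar example is solved in Section~\ref{s:example}, and Section~\ref{s:epilogue} closes the article. The longer proofs are in the Appendix.

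\subsection*{Notation}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for the Frobenius norm, $v^{(i)}$ for the $i$th entry of $v$, and $\norm v_Q^2=v^\top Qv$. For a random vector, $\Var X=\EE\norm{X-\EE X}^2$. The standard normal tail probability is $\bar\Phi$, the projection of $\R$ onto $[-a,a]$ is $\clip_a$, and $a_+=\max\{a,0\}$. The positive constants $c,K$ may change from line to line. They may depend on the problem data, but never on $N$, $k$ or time.

\section{Problem Statement}\label{s:problem}
The plant is
\begin{equation}\label{e:plant}
x_{t+1}=Ax_t+Bu_t^a+w_t,\qquad y_t=Cx_t+\varsigma_t,
\end{equation}
with $x_t\in\R^d$ and $y_t\in\R^q$. The applied input $u^a_t$ must lie in $\mathbb U=\{v\in\R^m:\norm v_\infty\le\umax\}$, where $\umax>0$. The variables $s_t$ and $\nu_t$ equal one if the sensor packet and the control packet, respectively, arrive at time $t$, and zero otherwise. The following assumptions are in force throughout.
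\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item The sequences $(s_t)$ and $(\nu_t)$ are i.i.d.\ with means $p_s,p_c\in\,]0,1]$. They are independent of each other, of $x_0$ and of the noise. Control packets are acknowledged.
\item The vectors $x_0,w_t,\varsigma_t$ are independent, centred and Gaussian, with covariances $\Sigma_{x_0}$, $\Sigma_w$ and $\Sigma_\varsigma\succ0$. The pair $(A,B)$ is stabilizable, $(A,C)$ is observable, and $(A,\Sigma_w^{1/2})$ is controllable.
\item The eigenvalues of $A$ lie in the closed unit disk. At least one lies on the unit circle, and all those on the circle are semi-simple.
\item The filter starts in steady state: $\Sigma_{x_0}$ equals the stationary prediction error covariance $P$.
\end{enumerate}
Compared with \cite{MCQ}, we have excluded Schur stable plants and added (A4). We use coordinates in which $A=\operatorname{bdiag}\{A_o,A_s\}$, with $A_o\in\R^{d_o\times d_o}$ orthogonal and $A_s$ Schur stable. The indices $o$ and $s$ mark the corresponding blocks of other quantities. The pair $(A_o,B_o)$ is reachable, and $\kappa$ denotes its reachability index.

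We shall need two classical inequalities.
\begin{thm}[Markov, see \cite{BE}; Rosenthal \cite{Ros}]\label{t:classical}\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item A real polynomial $\phi$ of degree at most $k$ satisfies $\max_{[0,1]}|\phi'|\le2k^2\max_{[0,1]}|\phi|$.
\item For each $p\ge2$ there is $K_p$ such that independent centred real random variables satisfy
\[\EE\Bigl|\sum_j\chi_j\Bigr|^p\le K_p\Bigl[\Bigl(\sum_j\EE\chi_j^2\Bigr)^{p/2}+\sum_j\EE|\chi_j|^p\Bigr].\]
\end{enumerate}
\end{thm}

\begin{pstatement}
Under (A1)--(A4), find how many time instants a feedback term must involve for the resulting class to solve the CSOCP of horizon $N$ within a prescribed factor.
\end{pstatement}

\section{Setup}\label{s:setup}
\subsection{Expected quadratic cost}
Fix weights $Q\succ0$ and $R,Q_f\succeq0$. The cost over a horizon $N$ is
\[
V=\EE\Bigl[\sum_{t=0}^{N-1}\bigl(\norm{x_t}_Q^2+\norm{u_t^a}_R^2\bigr)+\norm{x_N}_{Q_f}^2\Bigr].
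\]

\subsection{Kalman filter}
The sensor knows the applied inputs and computes the one-step prediction $z_t$ of $x_t$. Put $\Sigma=CPC^\top+\Sigma_\varsigma$, $F=APC^\top\Sigma^{-1/2}$ and $\eps_t=\Sigma^{-1/2}(y_t-Cz_t)$. Then
\begin{equation}\label{e:z}
z_{t+1}=Az_t+Bu_t^a+F\eps_t,\qquad z_0=0.
\end{equation}
By standard filtering theory \cite{AM}, the innovations $\eps_t$ do not depend on the policy, are i.i.d.\ $N(0,I)$, and are independent of the dropouts. The error $x_t-z_t\sim N(0,P)$ is independent of $z_t$. Hence $\EE\norm{x_t}_Q^2=\EE\norm{z_t}_Q^2+\tr(QP)$. The innovation used in \cite{MCQ} is $y_t-C\hat x_t=\Sigma_\varsigma\Sigma^{-1/2}\eps_t$, where $\hat x_t$ is the filtered state, so it is equivalent to $\eps_t$.

The matrix $A-F\Sigma^{-1/2}C$ is Schur stable. If $F_o$ were zero, this matrix would be block triangular with diagonal block $A_o$. Therefore $F_o\ne0$, and in particular $\tr(QP)>0$. In the rotating frame,
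\begin{equation}\label{e:X}
X_t:=A_o^{-t}z_t^o=\sum_{j<t}\bigl(F_j\eps_j+B_ju_j^a\bigr),\qquad F_j:=A_o^{-j-1}F_o,\quad B_j:=A_o^{-j-1}B_o.
\end{equation}

\subsection{Transmission protocol}
Each sensor packet carries all innovations generated so far in the horizon. The information of the controller is thus
\begin{equation}\label{e:info}
\YY_t=\sigma\Bigl(s_j\ (j\le t),\ \ \nu_j\ (j<t),\ \ \eps_j\max_{j\le i\le t}s_i\ (j\le t)\Bigr).
\end{equation}
These packets are richer than those of \cite{MCQ}. This strengthens the lower bounds, and Proposition~\ref{p:other}(a) explains why the upper bounds need access to lost innovations.

A \emph{policy} consists of commands $u_t\in\mathbb U$ that are Borel functions of the variables in \eqref{e:info}, together with deterministic offsets $\eta_t\in\mathbb U$. As in \cite{MCQ}, the offsets are buffered at the first reception and replace lost commands:
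\begin{equation}\label{e:ua}
u_t^a=\nu_tu_t+(1-\nu_t)\bigl(\max_{j\le t}\nu_j\bigr)\eta_t .
\end{equation}
All policies that we construct have $\eta_t=0$ and need no buffer. We write $V^\star(N)$ for the infimum of $V$ over all policies.

\subsection{Innovation feedback of order $k$}
We call $\xi_t=(\eps_t,s_t,\nu_t)$ the \emph{sample} at time $t$. A function of the samples is \emph{odd} if it changes sign when all innovations change sign.

\begin{defn}
The \emph{exact class} $\Pi_k^{\rm ex}$ consists of the policies of the form
\begin{equation}\label{e:order}
u_t=\sum_{S\subset\{0,\dots,t\},\ |S|\le k}f_{t,S}\bigl((\xi_j)_{j\in S}\bigr),
\end{equation}
with bounded Borel functions $f_{t,S}$. The \emph{termwise class} $\Pi_k^{\rm tw}$ consists of those that have such a representation with
\begin{equation}\label{e:tw}
\sum_S\sup\bigl|f_{t,S}^{(i)}\bigr|\le\umax\qquad\text{for all }t\text{ and }i=1,\dots,m.
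\end{equation}
\end{defn}
If each $f_{t,S}$ is a gain times a fixed bounded causal feature, then \eqref{e:tw} is a weighted $\ell^1$ constraint and the CSOCP is a quadratic program. In particular, the class of \cite[Section 3.4]{MCQ} lies in $\Pi_1^{\rm tw}$. Admissible polynomials of degree $k$ in saturated innovations and dropouts lie in $\Pi_k^{\rm ex}$.

We treat both classes together. The symbol $\Pi_k$, $k\ge1$, stands for either one, $V_k(N)$ is the infimum of $V$ over $\Pi_k$, and
\[
\beta=2\ \text{ for the termwise class},\qquad \beta=4\ \text{ for the exact class}.
\]

\section{Lower Bounds}\label{s:lower}
We first record the growth of the optimal cost. The proof, a routine drift argument, is in the Appendix.

\begin{lem}\label{l:linear}
There is an odd policy with $\eta_t=0$ and $\norm{u_t}_\infty\le\umax/2$ whose cost is at most $KN$ for every $N$. Hence $\tr(QP)N\le V^\star(N)\le KN$.
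\end{lem}

Put $\sigma=\norm{F_o}_F/d_o$ and $b=p_c\sqrt m\,\norm{B_o}\umax$.

\begin{thm}\label{t:lower}
Under {\rm(A1)--(A4)}, every policy in $\Pi_k$ satisfies
\begin{equation}\label{e:lower}
\Var z_t^o\ge\sigma^2\,t\;\bar\Phi\Bigl(1+\frac{2b\,k^{\beta/2}}{\sigma}\Bigr)\qquad\text{for all }t\le N.
\end{equation}
Since $Q\succ0$, it follows that $V_k(N)\ge cN^2\exp(-Kk^\beta)$ for all $N,k\ge1$.
\end{thm}

\begin{proof}
The Euclidean norms of the rows of $F_j$ add up to at least $\norm{F_o}_F$. Hence some coordinate of \eqref{e:X} has the form
\[
X:=X_t^{(i)}=\sum_{j<t}\sigma_j\zeta_j+G,\qquad G=\sum_{j<t}(B_ju_j^a)^{(i)},\qquad \sum_{j<t}\sigma_j\ge\sigma t,
\]
where $\sigma_j\ge0$ and $\zeta_j$ is a standard normal function of $\eps_j$. Let $r=1+2bk^{\beta/2}/\sigma$ and $\Omega_j=\{\zeta_j>r\}$.

For $\theta\in[0,1]$, define $\EE_\theta$ as follows. Independently for each $j<t$, with probability $\theta$, replace the law of $\eps_j$ by its conditional law given $\Omega_j$. Put $\phi(\theta)=\EE_\theta G$. Differentiating the product measure gives
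\[
\phi'(0)=\sum_{j<t}\bigl(\EE[G\mid\Omega_j]-\EE G\bigr).
\]
The last term of \eqref{e:ua} involves no innovation, and $\nu_j$ is independent of $u_j$. Up to an additive constant, $\phi(\theta)$ therefore equals $p_c\sum_{j<t}\EE_\theta(B_ju_j)^{(i)}$. By \eqref{e:order} this is a polynomial of degree at most $k$, and its modulus on $[0,1]$ is at most $bt$. Theorem~\ref{t:classical}(i) yields $|\phi'(0)|\le2k^2bt$. For a single term $f$ of at most $k$ samples, the derivative of $\EE_\theta f$ at zero has modulus at most $2k\sup|f|$. So \eqref{e:tw} yields $|\phi'(0)|\le2kbt$. For both classes we obtain
\begin{equation}\label{e:shift}
\sum_{j<t}\bigl(\EE[X\mid\Omega_j]-\EE X\bigr)\ge r\sigma t-2k^{\beta/2}bt=\sigma t.
\end{equation}
The variables $\EE[X\mid\eps_j]-\EE X$ are projections of $X-\EE X$ onto mutually orthogonal subspaces. By Jensen's inequality, the $j$th has second moment at least $\bar\Phi(r)(\EE[X\mid\Omega_j]-\EE X)^2$. Summing and applying the Cauchy--Schwarz inequality to \eqref{e:shift} proves \eqref{e:lower}. The bound on $V_k(N)$ follows by summing over $t<N$ and adding $N\tr(QP)$.
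\end{proof}

Two other natural restrictions are more costly than a bound on the order.

\begin{prop}\label{p:other}\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item If the commands are functions of the dropouts and of the received innovations $s_j\eps_j$ only, then $\Var z^o_t\ge(1-p_s)\norm{F_o}_F^2\,t$.
\item If each $u_j$ is a function of $\xi_{j-k+1},\dots,\xi_j$ only, then $\Var z^o_t\ge\lfloor t/k\rfloor e^{-Kk}$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Given the dropouts and the received innovations, $X_t$ has covariance $\sum_{j<t}(1-s_j)F_jF_j^\top$.

(b) Take $\lfloor t/k\rfloor$ disjoint intervals $J\subset[0,t[$ of length $k$. For each $J$, some coordinate of $\sum_{j\in J}F_j\eps_j$ has variance at least $k\sigma^2$. At most $2k$ commands involve $(\eps_j)_{j\in J}$. The same coordinate of $\EE[X_t\mid(\eps_j)_{j\in J}]-\EE X_t$ therefore differs from this Gaussian variable by at most $4kb$. Its second moment is at least $\bar\Phi\bigl((4kb+1)/(\sigma\sqrt k)\bigr)\ge e^{-Kk}$. The projections for different $J$ are orthogonal.
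\end{proof}

\begin{remark}\label{r:rh}
The bound \eqref{e:lower} concerns a variance, so it holds from any initial state. Suppose that a policy of order $k$ is selected every $N_r$ steps, using any cost and any stability constraints. Condition on the samples up to and including the selection instant, and apply the proof to the remaining $N_r-1$ steps. This gives
\[
\sup_t\EE\norm{x_t}^2\ge\sigma^2(N_r-1)\,\bar\Phi\bigl(1+2bk^{\beta/2}/\sigma\bigr).
\]
There is no conflict with \cite{MCQ}, where $N_r=\kappa$ is fixed. In such schemes mean-square boundedness has to come from re-optimization, and the bound grows at least linearly with $N_r$. Note also that the policy of Lemma~\ref{l:linear} uses only $s_tz_t$, which can be computed from the packet $(\hat x_t,y_t)$ of \cite{MCQ}. The factor $\Theta(N)$ lost by order one is therefore not an effect of our richer packets.
\end{remark}

\section{Near-Optimality}\label{s:upper}
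The next theorem shows that the exponent $k^\beta$ in Theorem~\ref{t:lower} is correct for both classes.

\begin{thm}\label{t:upper}
Assume {\rm(A1)--(A4)}, $Q\succ0$ and the information pattern \eqref{e:info}. For every $\delta>0$ there are $c_\delta,K_\delta>0$ such that
\[
V_k(N)\le(1+\delta)V^\star(N)+K_\delta N^2\exp(-c_\delta k^\beta)\qquad\text{for all }N,k\ge1 .
\]
\end{thm}

\begin{cor}\label{c:main}
Under the same assumptions, fix $\delta>0$ and let $k_\delta(N)$ be the least $k$ with $V_k(N)\le(1+\delta)V^\star(N)$. As $N\to\infty$,
\[
k_\delta(N)=\Theta\bigl((\log N)^{1/2}\bigr)\ \text{ for }\Pi_k^{\rm tw},\qquad
k_\delta(N)=\Theta\bigl((\log N)^{1/4}\bigr)\ \text{ for }\Pi_k^{\rm ex}.
\]
Moreover, $V_k(N)/V^\star(N)=N^{1-o(1)}$ if $k^\beta/\log N\to0$, and $V_k(N)/V^\star(N)\to1$ if $k^\beta/\log N\to\infty$. For fixed $k$ the ratio is $\Theta(N)$.
\end{cor}

\begin{proof}
Lemma~\ref{l:linear} and Theorems~\ref{t:lower} and~\ref{t:upper} give, for every $\delta'>0$,
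\[
cNe^{-Kk^\beta}\le\frac{V_k(N)}{V^\star(N)}\le1+\delta'+\frac{K_{\delta'}}{\tr(QP)}\,Ne^{-c_{\delta'}k^\beta}.
\]
All assertions follow, with $\delta'=\delta/2$ for the first one.
\end{proof}

For example, at order $k=\lceil(\log N)^{1/3}\rceil$ the exact class is asymptotically optimal, while the termwise class loses a factor $N^{1-o(1)}$.

Theorem~\ref{t:upper} is proved in the Appendix. The construction starts from a nearly optimal stationary policy and truncates its memory. Truncation leaves a small residual at each step, and these residuals accumulate like a random walk. We cancel them over blocks of doubly exponentially growing lengths, using a small reserve of control authority.

Three difficulties arise. First, the residual of a block of length $M$ is unbounded. Lemma~\ref{l:gate} replaces it by a bounded function of order $O((\log M)^{1/\beta})$, and this is where $\beta$ enters. Second, all block lengths must share one reserve of authority and act through lossy channels. Lemmas~\ref{l:compress} and~\ref{l:deliver} provide for this. Third, if each level were applied to the error of the previous level, the orders would multiply. We do so for the first few levels only. Each later level undoes the earlier late corrections and recomputes the correction on a longer block, so that the order grows only additively.

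\section{An Example}\label{s:example}
For the scalar integrator, the best growth rate within the class of \cite{MCQ} can be found exactly, even when the saturations are optimized together with the gains.

\begin{prop}
Let $d=m=q=1$ and $A=B=1$. Consider the policies $u_t=\eta_t+\sum_{j\le t}s_jf_{t,j}(\eps_j)$ with odd $f_{t,j}$ and $|\eta_t|+\sum_j\sup|f_{t,j}|\le\umax$. Over this class,
\[
\lim_{N\to\infty}\frac1N\inf\EE z_N^2=(1-p_s)F^2+p_s\,\EE\bigl(|F\eps_0|-p_c\umax\bigr)_+^2 .
\]
\end{prop}

\begin{proof}
We have $\EE[z_N\mid\eps_j,s_j]-\EE z_N=F\eps_j+p_cs_j\sum_tf_{t,j}(\eps_j)$. With $a_j=p_c\sum_t\sup|f_{t,j}|$, its second moment is at least $(1-p_s)F^2+p_s\EE(|F\eps_0|-a_j)_+^2$. This expression is convex and decreasing in $a_j$, and the average of the $a_j$ is at most $p_c\umax$. Orthogonality of the projections gives the lower bound.

Conversely, let $M=\lceil\sqrt N\rceil$ and $\eta_t=0$. Take $f_{t,j}(\eps)=-\clip_{\umax}(F\eps/p_c)/M$ for $0\le t-j<M$, and zero otherwise. Then $z_N$ is the sum of the orthogonal variables $F\eps_j-s_j\bar\nu_j\clip_{\umax}(F\eps_j/p_c)$, where $\bar\nu_j=M^{-1}\sum_{j\le t<\min\{j+M,N\}}\nu_t$. Uniformly over $j\le N-M$, $\bar\nu_j\to p_c$ in $L^2$. The remaining indices contribute $O(\sqrt N)$.
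\end{proof}

For $p_s=p_c=0.8$ and $\umax=|F|$, the limit is about $0.385F^2$. More than a third of the open-loop growth rate $F^2$ thus survives every choice of gains and saturations.

\section{Epilogue}\label{s:epilogue}
Under (A1)--(A4), no innovation feedback of fixed order stays within a constant factor of the optimal cost as the horizon grows. When sensor packets repeat past innovations, the required order grows like $(\log N)^{1/2}$ or $(\log N)^{1/4}$, according to how the input bound is imposed. We have not matched the constants in these rates. Our upper bound starts from a stationary policy obtained by compactness, so it does not provide an efficient algorithm. Finding small explicit families of features that attain these rates remains open.

\appendix
\section{Appendix}
We repeatedly use one consequence of \eqref{e:info}: the product of $s_t$ with a function of $\xi_0,\dots,\xi_{t-1}$ is $\YY_t$-measurable.

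\begin{proof}[Proof of Lemma~\ref{l:linear}]
Let $\sat(X)=X/(1+\norm X)$, $\gamma=\umax/(2\norm{B_o})$ and $u_t=-\gamma s_tB_t^\top\sat(X_t)$. This policy is odd and obeys the stated bound. The matrices $\mathcal W_t=\sum_{j=t}^{t+\kappa-1}B_jB_j^\top$ are orthogonally similar to $\mathcal W_0\succ0$.

Condition on the samples before $t$. The increment $\Delta=X_{t+\kappa}-X_t$ has uniformly bounded third moment. Since $\norm{\sat(X')-\sat(X)}\le2\norm{X'-X}/(1+\norm X)$, its mean is within $K/(1+\norm{X_t})$ of $-\gamma p_sp_c\mathcal W_t\sat(X_t)$. Taylor's formula gives
\[
\norm{X+\Delta}^3\le\norm X^3+3\norm XX^\top\Delta+K\bigl(\norm X\norm\Delta^2+\norm\Delta^3\bigr).
\]
Consequently $\EE\norm{X_{t+\kappa}}^3-\EE\norm{X_t}^3\le K-c\,\EE\norm{X_t}^2$. Summation yields $\sum_{t\le N}\EE\norm{X_t}^2\le KN$. The Schur stable part has bounded second moment because the inputs are bounded.
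\end{proof}

Four lemmas prepare the proof of Theorem~\ref{t:upper}. Let $\bar V(N)$ be the infimum over all policies of the running cost $\sum_{t<N}\EE[\norm{z_t}_Q^2+\norm{u_t^a}_R^2]$. Put $\lambda=\liminf_N\bar V(N)/N$, which is finite by Lemma~\ref{l:linear}. Extend the i.i.d.\ samples to all $t\in\mathbb Z$. Define $\bar\YY_t$ by \eqref{e:info} with indices in $\mathbb Z$, and let $\vartheta$ be the unitary operator on $L^2$ that replaces each $\xi_j$ by $\xi_{j+1}$.

\begin{lem}\label{l:stationary}
For every $\alpha\in\,]0,1[$ there are odd, square-integrable processes $Z_t=\vartheta^tZ_0$ and $\bar u_t=\vartheta^t\bar u_0$ such that $Z_t$ is a function of the samples before $t$, $\bar u_t$ is $\bar\YY_t$-measurable, $\norm{\bar u_t}_\infty\le(1-\alpha/2)\umax$, and
\begin{equation}\label{e:stationary}
Z_{t+1}=AZ_t+B\nu_t\bar u_t+F\eps_t,\qquad \EE\bigl[\norm{Z_t}_Q^2+\norm{\nu_t\bar u_t}_R^2\bigr]\le\lambda+K\alpha .
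\end{equation}
Here $K$ does not depend on $\alpha$.
\end{lem}

\begin{proof}
Let $N$ run through a sequence that realizes $\lambda$, and take a policy with running cost at most $\bar V(N)+1$. Replace its commands by their odd parts and its offsets by zero. This replaces $z_t$ and $u^a_t$ by their odd parts, so by convexity the cost does not increase. Now form the convex combination with the policy of Lemma~\ref{l:linear}, giving the latter weight $\alpha$. The result is odd, is bounded by $(1-\alpha/2)\umax$, and has running cost at most $\bar V(N)+1+K\alpha N$.

For this policy put $Z^N=N^{-1}\sum_{t<N}\vartheta^{-t}z_t$ and $u^N=N^{-1}\sum_{t<N}\vartheta^{-t}u_t$. By convexity,
\[\EE\bigl[\norm{Z^N}_Q^2+\norm{\nu_0u^N}_R^2\bigr]\le\lambda+K\alpha+o(1).\]
By \eqref{e:z},
\[
AZ^N+B\nu_0u^N+F\eps_0-\vartheta Z^N=N^{-1}\vartheta^{1-N}z_N .
\]
The right side tends to zero in $L^2$, because $\EE\norm{z_N}^2\le K(1+\EE\norm{z_{N-1}}^2)\le KN$. Since $Q\succ0$, a subsequence of $(Z^N,u^N)$ converges weakly in $L^2$ to some $(Z_0,\bar u_0)$. Oddness, measurability and the input bound define closed convex sets, so they pass to the limit. The linear equation passes to the limit too, and the cost is weakly lower semicontinuous.
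\end{proof}

Let $f$ be a scalar, vector or matrix function of the samples. We write $f\in\calC(k,a)$, and say that $f$ has \emph{order} at most $k$ and \emph{size} at most $a$, if $f$ is a finite sum of bounded Borel functions $f_S$ of at most $k$ samples each, and
\[
\sum_S\sup\norm{f_S}\le a\quad(\text{termwise case}),\qquad \sup\norm f\le a\quad(\text{exact case}).
\]
In both cases $\sup\norm f\le a$. If $f\in\calC(k,a)$ and $f'\in\calC(k',a')$, then
\begin{equation}\label{e:rules}
f+f'\in\calC(\max\{k,k'\},a+a'),\qquad ff'\in\calC(k+k',aa').
\end{equation}

\begin{lem}\label{l:gate}
Let $M\ge2$. Let $\chi_1,\dots,\chi_M$ be linear scalar functions of distinct innovations, each of variance at most one, and let $W=\sum_j\chi_j$. There is an odd function $\hat W$ of these variables with
\[
\hat W\in\calC\bigl(K(\log M)^{1/\beta},\,16M\bigr),\qquad\norm{\hat W-W}_{L^6}\le KM^{-1/2},
\]
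where $K$ is an absolute constant.
\end{lem}

\begin{proof}
Let $n$ be the least positive integer with $n^{\beta/2}\ge3\sqrt{\log M}$. Put $a=2n^{\beta/2}$ and
\[
\bar\chi_j=\clip_a(\chi_j),\qquad \mu=\frac1M\sum_j\bar\chi_j,\qquad \zeta=\frac1{aM}\sum_j|\bar\chi_j|\in[0,1],\qquad\bar\zeta=\EE\zeta\le\frac1a .
\]
By the Cauchy--Schwarz inequality and the Gaussian tail bound, $\norm{\chi_j-\bar\chi_j}_{L^6}\le Ke^{-a^2/24}\le KM^{-3/2}$. Hence $\norm{W-M\mu}_{L^6}\le KM^{-1/2}$.

Define a polynomial of degree $n-1$ by
\[
\Gamma(x)=(1-x)^{n-1}\quad(\text{termwise case}),\qquad
\Gamma(x)=\frac{1-\mathsf T_n(1-2x)}{2n^2x}\quad(\text{exact case}),
\]
where $\mathsf T_n$ is the Chebyshev polynomial. In the exact case, $\Gamma(\sin^2\theta)=\sin^2(n\theta)/(n\sin\theta)^2$. In both cases $\Gamma(0)=1$, and on $[0,1]$ we have $0\le\Gamma\le1$ and $|\Gamma'|\le a/2$. In the exact case the last bound is Theorem~\ref{t:classical}(i) applied to $\Gamma-\frac12$. It follows that $\Gamma(\bar\zeta)\ge\frac12$. Set
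\[
g=\Gamma(\zeta)/\Gamma(\bar\zeta),\qquad \hat W=M\mu\,(2g-g^2).
\]
This function is odd.

\emph{Error.} We have $M\mu-\hat W=M\mu(1-g)^2$ and $|1-g|\le a|\zeta-\bar\zeta|$. Both $\mu$ and $a(\zeta-\bar\zeta)$ are averages of $M$ independent centred variables whose moments of order 18 are bounded by an absolute constant. By Theorem~\ref{t:classical}(ii), their $L^{18}$ norms are at most $KM^{-1/2}$. H\"older's inequality gives $\norm{M\mu-\hat W}_{L^6}\le KM^{-1/2}$.

\emph{Order and size.} It suffices to show that $\mu\Gamma(\zeta)$ and $\mu\Gamma(\zeta)^2$ lie in $\calC(2n-1,2)$. In the exact case this follows from $|\mu|\Gamma(\zeta)\le a\zeta\Gamma(\zeta)\le a/n^2=2$. In the termwise case, let $p\in\{n,2n-1\}$. Then $\mu(1-\zeta)^{p-1}$ is the average over $(j_1,\dots,j_p)\in\{1,\dots,M\}^p$ of
\[
\frac1p\sum_{l=1}^p\bar\chi_{j_l}\prod_{l'\ne l}\Bigl(1-\frac{|\bar\chi_{j_{l'}}|}a\Bigr).
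\]
For $x_l\in[0,1]$, the sum $\sum_lx_l\prod_{l'\ne l}(1-x_{l'})$ is the probability of exactly one success in independent trials, and so is at most one. Each displayed function therefore has modulus at most $a/p\le2$, and it involves at most $p$ samples.
\end{proof}

\begin{lem}\label{l:compress}
For an integer $\ell\ge1$ let $\pi_\ell(y)=\int_0^y(1-x^2)^\ell\,dx$. Then $|\pi_\ell(y)-y|\le\ell|y|^3$ on $[-1,1]$. If $Y\in\calC(k,1)$ is scalar, then $\pi_\ell(Y)\in\calC\bigl((2\ell+1)k,\ell^{-1/2}\bigr)$.
\end{lem}

\begin{proof}
The first claim follows from $0\le1-(1-x^2)^\ell\le\ell x^2$. On $[-1,1]$ we have $|\pi_\ell|\le\pi_\ell(1)\le\int_0^\infty e^{-\ell x^2}dx\le\ell^{-1/2}$. This settles the exact case.

In the termwise case, write $Y=\sum_Sa_Sf_S$ as a convex combination of functions of at most $k$ samples with $|f_S|\le1$. Let $\Maj(y_1,\dots,y_{2\ell+1})$ be the expected sign of a sum of independent $\pm1$ variables with means $y_i$. This function is affine in each argument and bounded by one. Its partial derivative in $y_i$ is the probability that the other variables tie. Hence the derivative of $\Maj(y,\dots,y)$ is proportional to $(1-y^2)^\ell$. Comparing values at $0$ and $1$ gives $\Maj(y,\dots,y)=\pi_\ell(y)/\pi_\ell(1)$. Therefore
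\[
\pi_\ell(Y)=\pi_\ell(1)\sum_{S_1,\dots,S_{2\ell+1}}a_{S_1}\cdots a_{S_{2\ell+1}}\Maj(f_{S_1},\dots,f_{S_{2\ell+1}}),
\]
which is the required representation.
\end{proof}

The next lemma subtracts a given vector from $X_t$ through the two channels. For integers $h\ge1$ put $\theta_h=\bigl((1+2^{-h})/(1-2^{-h})\bigr)^2$. Note that $1\le\theta_h\le9$ and $\prod_h\theta_h<\infty$.

\begin{lem}\label{l:deliver}
There is an integer $\kappa_0$ with the following property. Let $h\ge1$ and $M\ge\kappa_0h$ be integers, and let $v\in\calC(k,a)$ be an $\R^{d_o}$-valued function of the samples before $t_0$. There are $\YY_t$-measurable commands $\tilde u_t\in\calC(k+2\kappa_0h,\,Kha/M)$, for $t_0\le t<t_0+2M$, such that
\[
\sum_tB_t\nu_t\tilde u_t=-(I-\calE)v,\qquad \calE\in\calC(2\kappa_0h,\theta_h),\qquad\EE\norm\calE^2\le K(h/M)^2 .
\]
Each $\tilde u_t$ is a matrix times $v$. These matrices and $\calE$ depend only on the dropouts in $[t_0,t_0+2M[$. Every initial partial sum of $\sum_tB_t\nu_t\tilde u_t$ has norm at most $K\norm v$.
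\end{lem}

\begin{proof}
Let $\gamma=\norm{B_o}^{-2}$ and $\Psi_t=I-\gamma s_t\nu_tB_tB_t^\top$, so that $0\preceq\Psi_t\preceq I$. If $s_t\nu_t=1$ and $\norm{\Psi_tx}=\norm x$, then $B_t^\top x=0$ and $\Psi_tx=x$. By reachability, a product of $\kappa$ consecutive factors with $s_t\nu_t=1$ thus has norm less than one. This norm does not depend on the starting time, because a time shift conjugates the product by a power of $A_o$. By independence, there is $\kappa_0$ with $\EE\norm{\Psi_{t+\kappa_0-1}\cdots\Psi_t}\le\frac12$ for all $t$.

Place $n=\lfloor M/(\kappa_0h)\rfloor$ disjoint frames of length $\kappa_0h$ in $[t_0,t_0+M[$. For the frame $f$ that starts at $t_f$, let $\Phi_f=\Psi_{t_f+\kappa_0h-1}\cdots\Psi_{t_f}$. Then $\norm{\Phi_f}\le1$ and $\norm{\EE\Phi_f}\le2^{-h}$. Within this frame set
\[
\tilde u_t=-\frac\gamma n\,s_tB_t^\top\Psi_{t-1}\cdots\Psi_{t_f}(I-\EE\Phi_f)^{-1}v,
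\]
and outside the frames set $\tilde u_t=0$. Since $-\gamma s_t\nu_tB_tB_t^\top=\Psi_t-I$, the sum of $B_t\nu_t\tilde u_t$ over the frame telescopes to $-n^{-1}(I-\Phi_f)(I-\EE\Phi_f)^{-1}v$. Its initial partial sums have norm at most $4\norm v/n$. All frames together contribute $-(I-\calE_1)v$, where
\[
\calE_1=\frac1n\sum_f(\Phi_f-\EE\Phi_f)(I-\EE\Phi_f)^{-1}\in\calC\bigl(\kappa_0h,\sqrt{\theta_h}\bigr).
\]
The summands are independent, centred and bounded, so $\EE\norm{\calE_1}^2\le\EE\norm{\calE_1}_F^2\le Kh/M$.

Repeat the construction on $[t_0+M,t_0+2M[$ with $\calE_1v$ in place of $v$. This produces an independent matrix $\calE_2$, and the total is $-(I-\calE_2\calE_1)v$. Take $\calE=\calE_2\calE_1$. The bounds on order and size follow from \eqref{e:rules}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
If $N\le k$, every policy belongs to $\Pi_k$, with one term per command. For $k$ below any fixed $k_0$, the zero policy has cost at most $KN^2$, and the claim holds with a large $K_\delta$. We may therefore assume $N>k\ge k_0$.

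We shall fix, in this order, a small $\alpha\in\,]0,1[$, a large integer $\ell$, a small $c_1\in\,]0,1]$ and a large $k_0$. Constants $K$ may depend on $\alpha$ and, from Step~4 onward, on $\ell$. They do not depend on $c_1$ or on the level $i$ introduced below.

\medskip\noindent\emph{Step 1: truncating the stationary policy.}
Take $(Z_t,\bar u_t)$ from Lemma~\ref{l:stationary}. For an integer $T\ge1$ and $t\ge0$, let $\GG_t=\sigma(\xi_j:j\ge(t-T)_+)$ and
\[
u_t^0=\EE[\bar u_t\mid\GG_t],\qquad Z_t^0=\EE[Z_t\mid\GG_t],\qquad r_t=\EE[Z_{t+1}\mid\GG_t]-Z_{t+1}^0 .
\]
Conditioning on $\GG_t$ integrates out the earlier samples. Whether $\eps_j$ is available at time $t$ depends only on $s_j,\dots,s_t$. Hence $u_t^0$ is $\YY_t$-measurable. It is odd, involves at most $T+1$ samples, and is bounded by $(1-\alpha/2)\umax$. Here and below we choose versions for which such properties hold everywhere. From \eqref{e:stationary} and $\EE Z_0=0$ we get
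\begin{equation}\label{e:base}
Z^0_{t+1}+r_t=AZ_t^0+B\nu_tu_t^0+F\eps_t,\qquad Z_0^0=0 .
\end{equation}

We have $r_t=0$ for $t<T$. For $t\ge T$, the vector $r_t$ is a function of $\xi_{t-T},\dots,\xi_t$ with $\EE[r_t\mid\GG_{t+1}]=0$. The $r_t$ are therefore uncorrelated, and for $t\ge T$ they have a common second moment $\omega_T$. By stationarity, the numbers $\omega_T$ are the second moments of distinct increments of the martingale $\bigl(\EE[Z_0\mid\xi_{-j},\dots,\xi_{-1}]\bigr)_{j\ge1}$. Thus $\sum_T\omega_T\le\EE\norm{Z_0}^2$. The sum of $1/T$ over $[k^{1/4},k^{1/2}]$ is at least $c\log k$, so we can fix $T$ with
\begin{equation}\label{e:T}
k^{1/4}\le T\le k^{1/2},\qquad T\omega_T\le K/\log k .
\end{equation}

Our policy will be $u_t=u_t^0+\tilde u_t$, with $\eta_t=0$. By \eqref{e:base}, its state is $z_t=Z_t^0+\tilde z_t$, where
\begin{equation}\label{e:ztilde}
\tilde z_{t+1}=A\tilde z_t+r_t+B\nu_t\tilde u_t,\qquad\tilde z_0=0 .
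\end{equation}
For an interval $J$ of times, put $W_J=\sum_{t\in J,\,t\ge T}F_{t-T}\eps_{t-T}$. For $J=[jT,(j+1)T[$ with $j\ge0$, define the \emph{residual} $\rho_J=\sum_{t\in J}A_o^{-t-1}r_t^o$. We claim that, for a constant $K_0$,
\begin{equation}\label{e:level0}
\EE\norm{\rho_J}^2\le K/\log k,\qquad\norm{\rho_J-W_J}\le K_0T .
\end{equation}
The first bound follows from \eqref{e:T}. For the second, iterate \eqref{e:stationary} from time $(t-T)_+$ and condition on $\GG_t$. The initial state is centred and independent of $\GG_t$. Hence $X_t^0:=A_o^{-t}(Z_t^0)^o$ is within $KT$ of $\sum_{(t-T)_+\le l<t}F_l\eps_l$. By \eqref{e:base},
\[
\rho_J=X^0_{jT}-X^0_{(j+1)T}+\sum_{t\in J}\bigl(B_t\nu_tu_t^0+F_t\eps_t\bigr),
\]
and the second bound follows.

\medskip\noindent\emph{Step 2: the corrections.}
Put $n=\lceil\sqrt{\log k}\,\rceil$, $M_0=T$, and for $i\ge1$
\[
n_i=n^{2^{i-1}},\qquad M_i=n_iM_{i-1}=Tn^{2^i-1}.
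\]
Then $n_{i+1}=n_i^2$ and $n_{i+1}/M_i=n/T$. Let $L$ be the largest index with $\log M_L\le c_1k^\beta$. For large $k$ we have $3\le n\le T$ and $M_{L+1}\le M_L^2$, and
\begin{equation}\label{e:L}
7\le L\le K\log k,\qquad M_L\ge e^{c_1k^\beta/2},\qquad 5M_6\le k^{2/3},\qquad n_7\ge(\log k)^{32}.
\end{equation}
Set $h_i=1$ for $1\le i\le6$ and $h_i=L-i+1$ for $7\le i\le L$. Put $\ell_i=\ell h_i^8$ and $K_1=16\norm{F_o}+K_0+1$. For large $k$ we also have $M_i\ge\kappa_0h_i$.

The blocks of level $i$ are the intervals $J=[jM_i,(j+1)M_i[$ with $j\ge0$. Residuals of level zero were defined in Step~1. Let $J$ have level $i\in\{1,\dots,L\}$, and let $i'=\min\{i-1,6\}$. Define recursively:
\begin{itemize}[nosep]
\item $\bar\rho_J$, the sum of the residuals of the level-$(i-1)$ blocks in $J$;
\item $\rho'_J$, the sum of the residuals of the level-$i'$ blocks in $J$;
\item $G_J=\rho_J'-W_J$ and $H_J=\bar\rho_J-\rho'_J$.
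\end{itemize}
Thus $H_J$ is the effect of levels $7,\dots,i-1$ on the residual of $J$, and $H_J=0$ for $i\le7$.

Apply Lemma~\ref{l:gate} with $M=M_i$ to each coordinate of $W_J/\norm{F_o}$, padding with zero terms if necessary. Multiply the result by $\norm{F_o}$ to obtain $\hat W_J$. With $\pi_{\ell_i}$ acting coordinatewise, set
\begin{equation}\label{e:v}
\hat\rho_J=K_1M_i\,\pi_{\ell_i}\Bigl(\frac{\hat W_J+G_J}{K_1M_i}\Bigr),\qquad v_J=\hat\rho_J+H_J .
\end{equation}
Apply Lemma~\ref{l:deliver} to $v_J$, with $h=h_i$, $M=M_i$ and $t_0=(j+2)M_i$. The residual of $J$ is what remains after this correction:
\begin{equation}\label{e:rho}
\rho_J=\bar\rho_J-(I-\calE_J)v_J=(\rho_J'-\hat\rho_J)+\calE_Jv_J .
\end{equation}
Finally, $\tilde u_t$ is the sum of the commands issued at time $t$ for all blocks. At most two blocks of each level are active at any time.

By induction, every quantity attached to $J$ depends only on the samples with nonnegative index in $[(j-1)M_i,(j+4)M_i[$. Moreover, $v_J$ depends only on samples before $(j+1)M_i+3M_{i-1}\le t_0$. So the construction is causal, and $\calE_J$ is independent of $v_J$. All residuals are odd and hence centred. Within one level, the residuals whose indices $j$ lie in one congruence class modulo 5 are independent. For distinct blocks of one level it follows that
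\begin{equation}\label{e:five}
\EE\Bigl\lVert\sum_J\rho_J\Bigr\rVert^2\le5\sum_J\EE\norm{\rho_J}^2 .
\end{equation}

\medskip\noindent\emph{Step 3: the input bound.}
Let $a_i=d_oK_1\ell^{-1/2}h_i^{-4}$, and take $\ell$ so large that $60a_1\le1$. We show by induction on the level that
\begin{equation}\label{e:G}
G_J\in\calC\bigl(k^{2/3},(K_0+1)M_i\bigr).
\end{equation}
Whenever \eqref{e:G} holds, each coordinate of the argument of $\pi_{\ell_i}$ in \eqref{e:v} has size at most one. By Lemma~\ref{l:compress}, $\hat\rho_J$ then has size at most $a_iM_i$. If $i\le6$, the correction $-(I-\calE_J)v_J$ is consequently bounded by $10a_1M_i\le M_i/6$, and it involves at most $5M_6\le k^{2/3}$ samples. Now $G_J$ is the sum of the differences in \eqref{e:level0} and of the corrections of levels $1,\dots,i'$, taken over the sub-blocks of $J$. Since $i'\le6$ and $i'<i$, this proves \eqref{e:G}. It also shows that
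\begin{equation}\label{e:early}
\norm{\rho_J-W_J}\le(K_0+1)M_i\qquad\text{for blocks of level }i\le6 .
\end{equation}

For $i\ge7$, the block $J$ contributes
\begin{equation}\label{e:H}
\rho_J-\rho_J'=\calE_JH_J-(I-\calE_J)\hat\rho_J
\end{equation}
to the vector $H$ of the level-$(i+1)$ block that contains it. Hence $H_J$ has size at most $\tau_iM_i$, where $\tau_7=0$ and $\tau_{i+1}=\theta_{h_i}\tau_i+10a_i$. The $h_i$ with $i\ge7$ are distinct and decreasing, and $\prod_h\theta_h<\infty$. Therefore
\[
\tau_i\le K\ell^{-1/2}\sum_{h>h_i}h^{-4}\le K\ell^{-1/2}h_i^{-3}.
\]
At every level, $v_J$ thus has size at most $K\ell^{-1/2}h_i^{-3}M_i$. By Lemma~\ref{l:deliver}, its commands have size at most $K\ell^{-1/2}h_i^{-2}$. Since $\sum_ih_i^{-2}\le8$, the size of $\tilde u_t$ is at most $K\ell^{-1/2}$. Fix $\ell$ so that this is at most $\alpha\umax/2$. Then $u_t=u_t^0+\tilde u_t$ lies in $\mathbb U$, and in the termwise case it satisfies \eqref{e:tw}.

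\medskip\noindent\emph{Step 4: the order.}
We count the orders of the representations used in Step~3. Since $2^i-1\le2^{i-L}(2^L-1)$, we have $\log M_i\le\log k+2^{i-L}c_1k^\beta$. By \eqref{e:G} and Lemmas~\ref{l:gate} and~\ref{l:compress}, the order of $\hat\rho_J$ is at most
\[
K(L-i+1)^8\Bigl(k^{2/3}+2^{-(L-i)/4}c_1^{1/\beta}k\Bigr)\le K(\log k)^8k^{2/3}+Kc_1^{1/\beta}k .
\]
Fix $c_1$ so small that this is at most $k/2$ for large $k$. By \eqref{e:H} and Lemma~\ref{l:deliver}, each level raises the order by at most $2\kappa_0h_i\le2\kappa_0L$. So $\tilde u_t$ has order at most $k/2+2\kappa_0L^2$, which is at most $k$ for large $k$. As $T+1\le k$, the policy belongs to $\Pi_k$.

\medskip\noindent\emph{Step 5: second moments.}
For $1\le i\le L+1$ put
\[
e_i=n_i\Bigl(M_{i-1}^{-1}+\sup_{J\text{ of level }i-1}\EE\norm{\rho_J}^2\Bigr).
\]
By \eqref{e:level0}, $e_1\le K/n$. Let $i\le L$, suppose that $e_1,\dots,e_i\le1$, and let $J$ have level $i$.

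Consider a block $J'$ of level $i'$. Then $\EE\norm{\rho_{J'}}^2\le1$. Split according to whether $\norm{W_{J'}}\le M_{i'}$, and use \eqref{e:early}. This gives
\[
\EE\norm{\rho_{J'}}^6\le KM_{i'}^4\,\EE\norm{\rho_{J'}}^2+K\,\EE\norm{W_{J'}}^6\le KM_{i'}^4 .
\]
The vector $\rho_J'$ is a sum of $\mu=M_i/M_{i'}\ge n_i$ such residuals. Apply Theorem~\ref{t:classical}(ii) to each coordinate and each congruence class modulo 5:
\[
\EE\norm{\rho_J'}^6\le K\bigl(\mu^3+\mu M_{i'}^4\bigr)\le KM_i^4\bigl(M_i^{-1}+n_i^{-3}\bigr).
\]
Since $\hat W_J+G_J=\rho_J'+(\hat W_J-W_J)$, Lemma~\ref{l:compress} gives
\[
\norm{\hat\rho_J-\rho_J'}\le\norm{\hat W_J-W_J}+K\ell_iM_i^{-2}\norm{\rho_J'+\hat W_J-W_J}^3 .
\]
Together with the error bound of Lemma~\ref{l:gate}, this yields
\[
\EE\norm{\hat\rho_J-\rho_J'}^2\le K\Delta_i,\qquad\Delta_i:=h_i^{16}\bigl(M_i^{-1}+n_i^{-3}\bigr).
\]
Next, $v_J=\bar\rho_J+(\hat\rho_J-\rho_J')$, so $\EE\norm{v_J}^2\le K(e_i+\Delta_i)$ by \eqref{e:five}. Since $\calE_J$ is independent of $v_J$,
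\[
\EE\norm{\calE_Jv_J}^2\le K(h_i/M_i)^2(1+\Delta_i)\le K\Delta_i .
\]
Now \eqref{e:rho} gives
\[
e_{i+1}\le Kn_{i+1}\Delta_i=Kh_i^{16}\Bigl(\frac nT+\frac1{n_i}\Bigr).
\]
By \eqref{e:T} and \eqref{e:L}, the right side is at most $K/n$ for $i\le6$, and at most $K(\log k)^{-16}$ for $i\ge7$. These bounds are below one for large $k$, which closes the induction. Put $\bar e_i=1/n$ for $i\le7$ and $\bar e_i=(\log k)^{-16}$ for $i\ge8$. We have shown that
\begin{equation}\label{e:moments}
e_i\le K\bar e_i,\qquad\EE\norm{v_J}^2\le K\bar e_i\ \text{ at level }i,\qquad e_{L+1}\le1,\qquad\sum_{i\le L}\sqrt{\bar e_i}\le Kn^{-1/2}.
\end{equation}

\medskip\noindent\emph{Step 6: the state.}
Fix $t$. Call a block of level zero \emph{closed} if $(j+1)T\le t$, and a block of level $i\ge1$ closed if $(j+4)M_i\le t$. Sub-blocks of a closed block are closed. Let $\Lambda_i$ be the sum of the residuals of the closed blocks of level $i$. Let $D_i$ be the part of $\sum_{l<t}B_l\nu_l\tilde u_l$ that is due to level $i$. By \eqref{e:ztilde},
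\[
A_o^{-t}\tilde z_t^o=\Bigl(\sum_{l<t}A_o^{-l-1}r_l^o-\Lambda_0\Bigr)+\sum_{i=1}^L\bigl(\Lambda_{i-1}+D_i-\Lambda_i\bigr)+\Lambda_L .
\]
The first bracket contains fewer than $T$ uncorrelated terms, so its second moment is at most $T\omega_T\le K/n$.

In $\Lambda_{i-1}+D_i-\Lambda_i$, the contribution of each closed block of level $i$ cancels by \eqref{e:rho}. At most four blocks of level $i$ have started without being closed. What remains is therefore a sum of at most $4n_i$ residuals of level $i-1$ and at most two partial corrections. By \eqref{e:five}, \eqref{e:moments} and Lemma~\ref{l:deliver}, its $L^2$ norm is at most $K\sqrt{\bar e_i}$.

Finally, $\EE\norm{\Lambda_L}^2\le5t/M_L$, by \eqref{e:five} and $e_{L+1}\le1$. Altogether,
\begin{equation}\label{e:state}
\EE\norm{\tilde z_t^o}^2\le K/n+10\,t/M_L .
\end{equation}

\medskip\noindent\emph{Step 7: the cost.}
In this step $K'$ denotes constants that depend on the problem data only. Since $\norm{\tilde u_t}\le\alpha\umax/2$, equation \eqref{e:ztilde} gives $\EE\norm{\tilde z_t^s}^2\le K'(\omega_T+\alpha^2)$. By the conditional Jensen inequality and \eqref{e:stationary},
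\[
\EE\bigl[\norm{Z_t^0}_Q^2+\norm{\nu_tu_t^0}_R^2\bigr]\le\lambda+K'\alpha .
\]
Combine these bounds with \eqref{e:state}, using $(x+y)^2\le(1+\alpha)x^2+2y^2/\alpha$. For large $k$ and all $t$,
\[
\EE\bigl[\norm{z_t}_Q^2+\norm{u_t^a}_R^2\bigr]\le\lambda+K'\alpha+Kt/M_L .
\]
As $Q\succ0$, the terminal cost is at most $K+KN/M_L$. Therefore
\[
V_k(N)\le N\bigl(\lambda+\tr(QP)+K'\alpha\bigr)+K+KN^2/M_L .
\]
Take $k_0$ so large that, for all $N>k_0$, the additive constant $K$ is at most $\alpha N$ and $\bar V(N)\ge(\lambda-\alpha)N$. Since $V^\star(N)\ge\bar V(N)+N\tr(QP)$, we obtain from \eqref{e:L}
\[
V_k(N)\le V^\star(N)+(K'+2)\alpha N+KN^2e^{-c_1k^\beta/2}.
\]
The constant $K'$ does not depend on $\alpha$, so we may choose $\alpha$ at the outset with $(K'+2)\alpha\le\delta\tr(QP)$. The middle term is then at most $\delta V^\star(N)$, and the theorem follows with $c_\delta=c_1/2$.
\end{proof}

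\end{document}
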